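# The Cost of a Distant Starting Point in the Spectral PRP Projection Method with a Capped Line Search Weight

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how the line search weight of a spectral PRP projection method affects the number of iterations needed to pass from distance $R$ to distance $1$ from the solution. The maps considered have monotonicity and Lipschitz moduli that both grow like the distance to the power $p-1$, where $p\ge1$. For a weight growing like $\|F\|^a$, $0\le a\le1$, the worst-case count has exact order $R^{|p(1-a)-1|}$, or $\log R$ if this exponent is zero. Hence the capped weight $\min\{1,\|F\|\}$ of Guo and Wan improves the worst case when $p<2$ and worsens it when $p>2$. For a fixed smooth homogeneous map in this class with $p>1$ and no eigenvector, the exponent of the capped rule is exactly $(p-1)(1-1/m)$, where $m$ is an order of tangency. An explicit planar cubic has exponent $4/3$. Finally, alternating between two first trial steps gives the capped rule the bound $O(\log R)$ for every $p\ge 1$.

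## 1. Introduction

We consider the system of equations
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. Many derivative-free methods for (1) use the hyperplane projection of Solodov and Svaiter [2]. They backtrack along a direction $d_k$ until
$$-F(x_k+\alpha d_k)^Td_k\ \ge\ \sigma\alpha\,\phi\big(\|F(x_k+\alpha d_k)\|\big)\,\|d_k\|^2, \tag{2}$$
and they differ, among other things, in the weight $\phi$.

Specifically, Zhang and Zhou [3] took $\phi(t)=1$, and Li and Li [4] took $\phi(t)=t$. Ou and Li [5] used a convex combination of the two. To avoid choosing its coefficient, Guo and Wan [1] introduced the capped weight $\phi(t)=\min\{1,t\}$. A weight clipped from both sides is used in [6].

The cap acts only where the residual is large, and its effect in [1, Table 1] goes both ways. In dimension 2000, replacing the Ou–Li weight by the cap reduces the iteration count on the fifth test problem from 4206 to 25. On the sixth problem, the only cubic one, it raises the number of function evaluations from 4936 to 11016.

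The rate results known to us do not address this behavior. Zhou and Li [7] proved local linear convergence of some PRP-type methods. Kimiaei et al. [8] obtained $O(\varepsilon^{-2})$ complexity, and a linear rate under an error bound, for the constant weight and globally Lipschitz maps. Yoon et al. [9] went beyond global Lipschitz continuity. However, their test, like the earlier one of Iusem and Svaiter [10], is not of the form (2), and our lower bounds do not concern such tests.

We therefore study three questions:

(1) How does the iteration count depend on the initial distance, on the growth of $F$, and on the weight?

(2) Which property of an individual map decides whether the cap helps?

(3) Can one rule of the form (2) be efficient for all rates of growth?

To our knowledge, sharp answers have not been given for any of the weights above. Section 2 states the algorithms. Section 3 proves bounds for a class of maps with polynomial growth. Section 4 finds the exponent of an individual homogeneous map. Section 5 constructs problems showing that the bounds are sharp, and Section 6 concludes.

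## 2. The Algorithms and Their Weights

### 2.1. Search Direction

Write $F_k=F(x_k)$ and $\beta_k=F_k^T(F_k-F_{k-1})/\|F_{k-1}\|^2$. The direction in [1] is $d_k=-\theta_kF_k+\beta_kd_{k-1}$, and it satisfies $F_k^Td_k=-\|F_k\|^2$ [1, Proposition 1]. Inserting this identity at index $k-1$ into [1, (11)] gives $\theta_k=1+\beta_kF_k^Td_{k-1}/\|F_k\|^2$. Thus
$$d_k=-F_k+w_k,\qquad w_0=0,\qquad w_k=\beta_kP_kd_{k-1}, \tag{3}$$
where $P_k$ is the orthogonal projector onto $F_k^\perp$. This is the two-term PRP direction of Cheng [11], also used in [4].

### 2.2. Line Search Weights

We write $A\lesssim B$ if $A\le CB$ for a positive constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

**Definition 1.** A *weight* is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ such that $\phi(1)>0$ and $\phi(t)/t$ is nonincreasing. It has *order* $a\in[0,1]$ if $\phi(t)\asymp t^a$ for $t\ge1$.

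Every weight satisfies $\phi(ct)\asymp\phi(t)$ for fixed $c>0$. The constant, capped, and clipped weights have order $0$. The weights $t$ and $\lambda+(1-\lambda)t$, with $0<\lambda<1$, have order $1$.

### 2.3. Projection Algorithms

Fix $s,\sigma>0$, $\rho\in(0,1)$, and a weight $\phi$.

**Algorithm 1.** Given $x_0$, repeat the following while $F_k\ne0$.

*Step 1.* Compute $d_k$ by (3).

*Step 2.* Let $\alpha_k$ be the largest of $s,s\rho,s\rho^2,\dots$ satisfying (2). Set $z_k=x_k+\alpha_kd_k$ and $h_k=F(z_k)$.

*Step 3.* If $h_k=0$, set $x_{k+1}=z_k$; we call this an *exact hit*. Otherwise, set
$$x_{k+1}=x_k-\frac{h_k^T(x_k-z_k)}{\|h_k\|^2}\,h_k .$$

With the capped weight, this is the method of [1] without its stopping tolerance and iteration limit.

**Algorithm 2.** Proceed as in Algorithm 1, but begin the backtracking at $s\sqrt\rho$ when $k$ is odd.

## 3. Complexity for Maps of Polynomial Growth

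**Assumption 2.** There are a solution $x^*$ and constants $p\ge1$ and $0<\mu\le L$ such that, for all $x,y$ and $r=\max\{\|x-x^*\|,\|y-x^*\|\}$,
$$(F(x)-F(y))^T(x-y)\ge\mu r^{p-1}\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\max\{1,r\}^{p-1}\|x-y\|.$$

For $p=1$, this is strong monotonicity together with Lipschitz continuity. An example for general $p$ is $F(x)=\|x\|^{p-1}x$.

Translate so that $x^*=0$, and put $e_k=\|x_k\|$. Let $k(x_0)$ be the first index with $e_k\le1$, and define
$$K_F(R)=\sup_{\|x_0\|\le R}k(x_0),\qquad R\ge2 .$$
The weight enters through the function
$$\psi(r)=r^{1-p}\phi(r^p).$$
For a weight of order $a$, we have $\psi(r)\asymp r^{-\kappa}$ on $[1,\infty)$, where
$$\kappa=p(1-a)-1 .$$
In this section, constants depend only on $p,\mu,L,s,\rho,\sigma,\phi$, and not on $n$.

Call iteration $k$ *active* if $e_k>1$ and $h_k\neq0$. All iterations before $k(x_0)$ are active, except possibly the last. Put $\chi=L/\mu$ and
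$$\ell_k=\|x_{k+1}-x_k\|,\qquad \lambda_k=\frac{\ell_k}{e_k},\qquad \omega_k=\frac{\|w_k\|}{\|F_k\|},\qquad \zeta_k=\frac{h_k^Tz_k}{\|h_k\|}\ge0 .$$
Let $\Phi_k(\alpha)$ denote the left side of (2). Step 3 gives
$$\ell_k=\frac{\alpha_k\Phi_k(\alpha_k)}{\|h_k\|}\le\|z_k-x_k\|,\qquad e_{k+1}^2=e_k^2-\ell_k^2-2\ell_k\zeta_k,\qquad e_{k+1}\ge\zeta_k. \tag{4}$$
For $0\le\alpha<\alpha'$, Assumption 2 gives
$$\Phi_k(\alpha)-\Phi_k(\alpha')\ge\mu r^{p-1}(\alpha'-\alpha)\|d_k\|^2, \tag{5}$$
where $r$ is the larger of the norms of the two trial points.

**Lemma 3.** *Under Assumption 2, the following hold for both algorithms whenever $e_k>1$.*

(1) *$\omega_k\le\chi$ and $\|d_k\|\asymp\|F_k\|\asymp e_k^p$.*

(2) *The line search terminates, $\|z_k\|\lesssim e_k$, and $(1+\psi(e_k))^{-1}\lesssim\alpha_ke_k^{p-1}\le1/\mu$.*

(3) *If $F_{k+1}\ne0$, then $\omega_{k+1}\le\chi\lambda_k(\chi\lambda_k+\omega_k)$.*

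*Proof.* We use induction, starting from $\omega_0=0$. Suppose that $\omega_k\le\chi$, and write $e=e_k$. Since $\mu e^p\le\|F_k\|\le Le^p$ and $\|d_k\|^2=(1+\omega_k^2)\|F_k\|^2$, part (1) holds at index $k$.

Let $z=x_k+\alpha d_k$ with $\alpha e^{p-1}\le c_0\le 1$. Then $\|z-x_k\|\lesssim c_0e$ and $\|F(z)-F_k\|\lesssim c_0e^p$. We fix $c_0$ so small that this implies
$$\Phi_k(\alpha)\ge\tfrac12\|F_k\|^2,\qquad \|F(z)\|\le2\|F_k\|,\qquad F(z)^Tz\ge\tfrac12\mu e^{p+1}. \tag{6}$$
For such $\alpha$, the right side of (2) is $\lesssim\alpha e^{p-1}\psi(e)\|F_k\|^2$. Hence (2) holds whenever $\alpha e^{p-1}\le c/(1+\psi(e))$, for a small constant $c$. The first trial is at least $s\sqrt\rho$, so termination and the lower bound in part (2) follow.

Since $\Phi_k(0)=\|F_k\|^2$ and $\Phi_k(\alpha_k)\ge0$, inequality (5) yields
$$\mu e^{p-1}\alpha_k\|d_k\|^2\le\|F_k\|^2 . \tag{7}$$
This proves the rest of part (2).

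Set $\eta=\|F_{k+1}-F_k\|/\|F_k\|\le Le^{p-1}\ell_k/\|F_k\|$. Then $\eta\le\chi\lambda_k$. By (4) and (7), also $\eta\le\chi\|F_k\|/\|d_k\|$. From (3),
$$\omega_{k+1}\le\eta\,\frac{\|P_{k+1}d_k\|}{\|F_k\|}\le\chi ,$$
which continues the induction. Finally, $P_{k+1}d_k=P_{k+1}(F_{k+1}-F_k+w_k)$, so $\omega_{k+1}\le\eta(\eta+\omega_k)$. This gives part (3). □

The next lemma shows that consecutive short moves must use nearly the same step length.

**Lemma 4.** *Suppose that Assumption 2 holds and $\psi$ is bounded on $[1,\infty)$. If iterations $j=k-1,k,k+1$ of either algorithm are active and satisfy $\lambda_j\le\delta\le1/2$, then*
$$|\alpha_{k+1}/\alpha_k-1|\lesssim\delta^{1/p}.$$

*Proof.* Write $e=e_k$, so that $e/2\le e_{k+1}\le e$. For $j=k,k+1$, Lemma 3 gives $\omega_j\lesssim\delta$ and $\alpha_j\asymp e^{1-p}$. By (4), $0\le\Phi_j(\alpha_j)\lesssim\delta e^{2p}$.

Moreover, $\|x_{k+1}-x_k\|\le\delta e$ and $\|d_{k+1}-d_k\|\lesssim\delta e^p$. Hence $|\Phi_k(\alpha_{k+1})-\Phi_{k+1}(\alpha_{k+1})|\lesssim\delta e^{2p}$, and therefore
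$$|\Phi_k(\alpha_{k+1})-\Phi_k(\alpha_k)|\lesssim\delta e^{2p}.$$
The two trial points here are at distance $D=|\alpha_{k+1}-\alpha_k|\,\|d_k\|$, so one of them has norm at least $D/2$. By (5), the left side is at least $\mu(D/2)^{p-1}D\|d_k\|$. Thus $D\lesssim\delta^{1/p}e$. Dividing by $\alpha_k\|d_k\|\asymp e$ completes the proof. □

**Theorem 5.** *Suppose that Assumption 2 holds and Algorithm 1 uses a weight of order $a$. Then*
$$K_F(R)\lesssim\begin{cases}R^{|\kappa|},&\kappa\ne0,\\ \log R,&\kappa=0.\end{cases} \tag{8}$$
*If $\kappa\le0$, then $k(x_0)$ has exactly this order for every run with $\|x_0\|=R\ge2$ and no exact hit.*

*Proof.* Consider an active iteration, and put $e=e_k$ and $r=\max\{1,\|z_k\|\}\lesssim e$. Since $\|h_k\|\le Lr^p$, relations (2) and (4) give, for any weight,
$$\ell_k\ge\sigma\|z_k-x_k\|^2\frac{\phi(\|h_k\|)}{\|h_k\|}\gtrsim\|z_k-x_k\|^2\,\frac{\psi(r)}{r}. \tag{9}$$
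We claim that
$$e_k^2-e_{k+1}^2\gtrsim e^{2-|\kappa|}. \tag{10}$$

If $\alpha_ke^{p-1}\le c_0$, then (6) and Lemma 3 give $\ell_k\gtrsim e/(1+\psi(e))$ and $\zeta_k\gtrsim e$. Thus (10) follows from (4).

Otherwise $\|z_k-x_k\|\gtrsim e$, and (9) gives $\ell_k\gtrsim e^2r^{-1-\kappa}$. If $\kappa\le0$ or $r=1$, then $\ell_k\gtrsim e$. In the remaining case, $\zeta_k\ge r/\chi$, so $\ell_k\zeta_k\gtrsim e^2r^{-\kappa}\gtrsim e^{2-\kappa}$. This proves (10).

By (10), at most $O(2^{j|\kappa|})$ iterates satisfy $2^{j-1}<e_k\le2^j$. Summing over $j\ge1$ proves (8).

For the lower bounds, combine (9) with $\ell_k\le\|z_k-x_k\|$. As $r/\psi(r)$ is nondecreasing,
$$e_k-e_{k+1}\le\|z_k-x_k\|\lesssim r/\psi(r)\lesssim R/\psi(R). \tag{11}$$
Consequently, for any weight, a run without an exact hit satisfies
$$k(x_0)\gtrsim\psi(R). \tag{12}$$
This settles the case $\kappa<0$.

If $\kappa=0$, then (11) gives $e_k\le Cr$. While $e_k>C$, we therefore have $r=\|z_k\|$ and $e_{k+1}\ge\zeta_k\ge e_k/(C\chi)$. Hence $k(x_0)\gtrsim\log R$. □

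**Remark 6.** Runs without exact hits exist for every $p$. For $F(x)=\|x\|^{p-1}x$, the iterates stay on a ray and $e_{k+1}=e_k-\alpha_ke_k^p$. Each such map of the radius is finite-to-one, so only countably many initial radii lead to a hit. Thus (8) is sharp for $\kappa\le0$. Sharpness for $\kappa>0$ is proved in Section 5.

**Theorem 7.** *Suppose that Assumption 2 holds with any $p\ge1$. If $\phi$ is bounded, and in particular if it is the capped weight, then Algorithm 2 satisfies $K_F(R)\lesssim\log R$.*

*Proof.* The function $\psi$ is bounded on $[1,\infty)$. The ratio $\alpha_{k+1}/\alpha_k$ is an odd power of $\sqrt\rho$, so it is bounded away from $1$. By Lemma 4, there is $\delta>0$ such that one of any three consecutive active iterations has $\lambda_j>\delta$. For that iteration, (4) gives $e_{j+1}^2\le(1-\delta^2)e_j^2$. □

## 4. The Exponent of a Homogeneous Map

From now on we study Algorithm 1, and constants may also depend on $F$.

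**Assumption 8.** Assumption 2 holds with $p>1$ and $x^*=0$. The map $F$ is $C^\infty$ outside the origin, and $F(tx)=t^pF(x)$ for $t>0$.

Define
$$Z(x)=x-F(x),\qquad N(x)=F(x)^TF(Z(x)),\qquad \Sigma=\{x\ne0:N(x)=0\}.$$
On the open set $\Omega=\{x\ne0:Z(x)\ne0\}$, define the vector field
$$v(x)=-\frac{F(Z(x))}{\|F(Z(x))\|^2}.$$
At a point of $\Sigma\cap\Omega$, the hyperplane produced by a unit step along $-F$ passes through the point itself. The projection would not move it.

For $\bar x\in\Sigma\cap\Omega$, let $\bar X$ be the integral curve of $v$ with $\bar X(0)=\bar x$. The *contact order* at $\bar x$ is the order of vanishing of $N(\bar X(t))$ at $t=0$. Let $m(F)$ be the supremum of the contact orders. It does not involve $s,\rho,\sigma$, or $\phi$.

Homogeneity reduces every trial step to a unit step. Given a trial value $\alpha$, put
$$b=\alpha^{-1/(p-1)},\qquad \xi_k=x_k/b,\qquad \nu_k=b^{-2p}\Phi_k(\alpha).$$
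Suppose that $\xi_k$ lies in a fixed compact subset of $\Omega$ and $\omega_k$ is small. Then $(x_k+\alpha d_k)/b=Z(\xi_k)+O(\omega_k)$ is bounded away from zero. It follows that
$$\nu_k=N(\xi_k)+O(\omega_k), \tag{13}$$
$$\text{(2) reads }\ \nu_k\ge\vartheta_k,\ \text{ where }\ \vartheta_k\asymp\psi(b), \tag{14}$$
$$\xi_{k+1}=\xi_k+\nu_k\big(v(\xi_k)+O(\omega_k)\big)\quad\text{if }\alpha_k=\alpha. \tag{15}$$
So the algorithm is a perturbed Euler scheme for $v$, whose time step becomes small near $\Sigma$.

**Lemma 9.** *Suppose that Assumption 8 holds. Let $\Sigma_0\subset\Sigma\cap\Omega$ be compact, with a compact neighborhood $U\subset\Omega$, and let $\delta_0,u>0$ be sufficiently small. Assume that*

- *$\operatorname{dist}(\xi_i,\Sigma_0)\le\delta_0$ and $\omega_i\le u^{3/2}$;*
- *iterations $j=i,\dots,k-1$ are active, use the step $\alpha$, and have $\nu_j\le u$;*
- *$t_k:=\nu_i+\dots+\nu_{k-1}\le\delta_0$.*

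*Let $X$ be the integral curve of $v$ with $X(0)=\xi_i$. Then $\xi_k\in U$, $\omega_k\le u^{3/2}$, and*
$$|\nu_k-N(X(t_k))|\lesssim u\,(t_k+\sqrt u). \tag{16}$$

*Proof.* For small $\delta_0$, the arc $X([0,\delta_0])$ stays a fixed distance from the complement of $U$. We use induction on $j$.

By (15), $\lambda_j\lesssim u$. Lemma 3(3) then gives $\omega_{j+1}\lesssim u^2$, so $\omega_{j+1}\le u^{3/2}$. The errors $E_j=\|\xi_j-X(t_j)\|$ satisfy $E_i=0$ and, by (15) and Taylor's formula,
$$E_{j+1}\le(1+C\nu_j)E_j+Cu\nu_j .$$
Hence $E_{j+1}\le Cut_{j+1}e^{Ct_{j+1}}$, which keeps $\xi_{j+1}$ in $U$. Now (13) gives (16). □

**Theorem 10.** *Suppose that Assumption 8 holds, and let $\phi$ be any weight. If some $\bar x\in\Sigma\cap\Omega$ has contact order at least $m$, where $2\le m<\infty$, then*
$$K_F(R)\gtrsim\psi(R)^{-(1-1/m)}.$$
*If an arc of an integral curve of $v$ lies in $\Sigma$, then $K_F(R)\gtrsim1/\psi(R)$.*

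*Proof.* Since $K_F(R)\ge1$, we may assume that $\psi(R)$ is small. Then $R$ is large, because $\psi(R)\ge\phi(1)R^{1-p}$. Among the trial values $\alpha=s\rho^j$, choose the one with the largest $b$ such that $b\|\bar x\|\le R$. Then $b\asymp R$.

We apply Lemma 9 with $\Sigma_0=\{\bar x\}$. Put $u=C_1\psi(b)$, where $C_1$ is so large that the threshold in (14) is at most $u/4$.

For small $\theta>0$, homogeneity, Assumption 2, and $N(\bar x)=0$ give
$$N((1-\theta)\bar x)=(1-\theta)^{2p}F(\bar x)^TF\big(\bar x-(1-\theta)^{p-1}F(\bar x)\big)\gtrsim\theta .$$
So there is $\xi_0=(1-\theta)\bar x$ with $0<\theta\lesssim u$ and $N(\xi_0)=u/2$. We start the algorithm at $x_0=b\xi_0$.

The integral curves $X$ from $\xi_0$ and $\bar X$ from $\bar x$ stay within $O(u)$ of each other on $[0,\delta_0]$. The derivatives of $N\circ X$ and $N\circ\bar X$ therefore differ by $O(u)$, and
$$N(X(t))=u/2+O(ut)+O(t^m). \tag{17}$$

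Suppose that iterations $0,\dots,k-1$ were active, used the step $\alpha$, and had $\nu_j\le u$. Suppose also that $t_k\le cu^{1/m}$, where $c$ is a small constant. By (16) and (17),
$$u/4\le\nu_k\le u .$$
Thus $\alpha$ passes the test. For every larger trial value $\alpha'\ge\alpha/\rho$, inequality (5) gives
$$b^{-2p}\Phi_k(\alpha')\le u-c'(\rho^{-1}-1)<0$$
with a constant $c'>0$, so $\alpha'$ is rejected. Hence $\alpha_k=\alpha$. Since $\xi_k\in U$ and $b$ is large, iteration $k$ is active.

The induction continues until $t_k>cu^{1/m}$, which takes at least $cu^{1/m-1}$ iterations.

If an arc lies in $\Sigma$, take $\bar x$ in its interior. The last term of (17) is then absent, and the induction continues until $t_k>c$. □

This slow passage resembles the bottlenecks of intermittent dynamical systems [13]. We now show that it determines the exponent.

We say that $F$ has *no eigenvector* if $F(x)$ is not a multiple of $x$ for any $x\ne0$. By the hairy ball theorem, this requires $n$ to be even.

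**Theorem 11.** *Suppose that Assumption 8 holds, $F$ has no eigenvector, and the weight has order $a$ with $\kappa>0$. Then*
$$\lim_{R\to\infty}\frac{\log K_F(R)}{\log R}=\kappa\Big(1-\frac1{m(F)}\Big), \tag{18}$$
*where $1/\infty=0$. If $F$ is real analytic outside the origin, then $m(F)<\infty$.*

*Proof.* Here $\Omega=\mathbb R^n\setminus\{0\}$. By homogeneity and Assumption 2, $N(x)>0$ for small $x\neq0$ and $N(x)<0$ for large $x$. Thus $\Sigma$ is nonempty and compact.

The lower bound in (18) follows from Theorem 10, and it is trivial when $m(F)=1$. For $m(F)=\infty$, Theorem 5 gives the upper bound. So let $m=m(F)<\infty$. We count the active iterations in a shell $r/2<e_k\le r$, where $r\ge2$.

*Step 1: reduction to a fixed step length.* Call an iteration *short* if $\lambda_k\le\delta$, where $\delta$ is a small constant. By (4), at most $4/\delta^2$ iterations in the shell are not short. It therefore suffices to bound the length of a string of consecutive short iterations.

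Discard the first iteration of such a string. By Lemma 4, the others all use one step length $\alpha$. Lemma 3 gives $b\asymp r$, $\|\xi_k\|\asymp1$, and $\omega_k\lesssim\delta$. By (13)–(15),
$$\psi(r)\lesssim\nu_k\asymp\lambda_k\le\delta,\qquad |N(\xi_k)|\lesssim\delta. \tag{19}$$
For small $\delta$, all these $\xi_k$ are within $\delta_0$ of $\Sigma$, so we can use Lemma 9 with $\Sigma_0=\Sigma$.

By compactness, we may take $\delta_0$ so small that the following holds with a uniform $c>0$. For every integral curve $X$ starting within $\delta_0$ of $\Sigma$, the function $f=N\circ X$ satisfies
$$|f^{(j)}|\ge c\ \text{ on }[0,\delta_0]\quad\text{for some }1\le j\le m. \tag{20}$$

*Step 2: a recursion.* Let $T(u)$ be the largest number of consecutive iterations in the string with $\nu_k\le u$. Fix $\Lambda>1$. We claim that there is $u_0=u_0(\Lambda)\in(0,1)$ such that
$$T(u)\le C\Lambda u^{1/m-1}+(m+1)\,T(u/\Lambda)\qquad(u\le u_0). \tag{21}$$

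Take such a block of iterations and discard its first two. Lemma 3(3) then gives $\omega_k\lesssim u^2$, so Lemma 9 applies. Let $\bar t$ be the sum of the remaining $\nu_k$, and put $\tau=\min\{\bar t,\delta_0\}$.

Consecutive times $t_k$ differ by at most $u$. Hence (16) gives $|f|\lesssim u$ on $[0,\tau]$. We take a $j$th finite difference with spacing $\tau/j$, as in the usual proof of sublevel set estimates (see [12]). By (20), $\tau^j\lesssim u$. For small $u$, this means $\bar t\lesssim u^{1/m}$, and (16) improves to
$$|\nu_k-f(t_k)|\le u/(4\Lambda).$$

By (20) and Rolle's theorem, the set $\{t\in[0,\delta_0]:f(t)\le u/(2\Lambda)\}$ consists of at most $m+1$ intervals. The iterations whose times lie in one interval are consecutive and have $\nu_k\le u/\Lambda$. All other iterations have $\nu_k\ge u/(4\Lambda)$, so there are at most $4\Lambda\bar t/u$ of them. This proves (21).

*Step 3: summation.* Choose $\delta$ so small that $\nu_k\le u_0$ throughout the string. By (19), $T(u)=0$ once $u$ is below a constant multiple of $\psi(r)$. Iterating (21) yields
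$$T(u_0)\le C_\Lambda\,\psi(r)^{-(1-1/m+\epsilon)},\qquad \epsilon=\frac{\log(m+1)}{\log\Lambda}.$$
Summing over dyadic shells gives $K_F(R)\le C'_\Lambda R^{\kappa(1-1/m+\epsilon)}$. Since $\Lambda$ is arbitrary, (18) follows.

*Step 4: analytic maps.* The sets of points with contact order at least $j$ are compact and nested. If $m(F)=\infty$, some point therefore has infinite order. By analyticity, its forward integral curve $X$ stays in the compact set $\Sigma$ for all time. On $\Sigma$, however,
$$x^Tv(x)=-\frac{Z(x)^TF(Z(x))}{\|F(Z(x))\|^2}\le-c<0 .$$
Then $\|X(t)\|^2$ would become negative, a contradiction. □

## 5. Problems Attaining the Bounds

The contact order can be computed explicitly for the following family.

**Proposition 12.** *Let $p>1$ and $\varepsilon>0$, and let $S$ be skew-symmetric. Let $q$ be homogeneous of degree $2$, and positive and smooth outside the origin. Define*
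$$F(x)=q(x)^{(p-1)/2}(I+\varepsilon S)x,\qquad B=S+\varepsilon S^2. \tag{22}$$

(1) *If $\varepsilon\|S\|$ is small and $q$ is $C^1$-close to $\|x\|^2$ on the unit sphere, then Assumption 8 holds.*

(2) *We have $\Sigma=\{q=1\}$. If $q(\bar x)=1$ and $S\bar x\ne0$, then $\bar x\in\Omega$, and its contact order is the order of vanishing of $q(e^{tB}\bar x)-1$ at $t=0$. If this function vanishes near $0$, then an arc of an integral curve of $v$ lies in $\Sigma$.*

*Proof.* (1) On the unit sphere, $F'(x)$ is close to $I+(p-1)xx^T$. By homogeneity,
$$y^TF'(x)y\gtrsim\|x\|^{p-1}\|y\|^2,\qquad \|F'(x)\|\lesssim\|x\|^{p-1}. \tag{23}$$
If the larger endpoint norm of a segment is $r$, then at least a quarter of the segment has norm at least $r/2$. Integrating (23) along segments gives Assumption 2.

(2) Put $A=I+\varepsilon S$ and $G=q^{(p-1)/2}$. Since $y^TAy=\|y\|^2$,
$$N(x)=G(x)\,G(Z(x))\,\|Ax\|^2\,(1-G(x)).$$
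For $x\ne0$, the equality $Z(x)=0$ also forces $G(x)=1$. Hence $\Sigma=\{q=1\}$, and on this set $Z(x)=-\varepsilon Sx$.

On $\Omega$, the field $v$ is a smooth positive multiple of
$$-AZ(x)=\varepsilon Bx+(G(x)-1)A^2x .$$
In particular, it is a positive multiple of $Bx$ on $\Sigma\cap\Omega$. This proves the assertion about arcs.

Write $D_v=v\cdot\nabla$. The contact order is at least $j$ exactly when every element of the ideal of smooth germs $(N,D_vN,\dots,D_v^{j-1}N)$ vanishes at $\bar x$. By the Leibniz rule and induction, these ideals do not change if $N$ or $v$ is multiplied by a nonvanishing function, or if $N$ times a smooth field is added to $v$. We may therefore replace $N$ by $q-1$ and $v$ by $Bx$. □

**Problem 13 (a planar cubic).** Let
$$F(x)=(2x_1^2+2x_1x_2+3x_2^2)\begin{pmatrix}2x_1-x_2\\ x_1+2x_2\end{pmatrix}. \tag{24}$$
Write $F(x)=(x^TQx)Mx$, where $Q$ is symmetric with $\det Q=\operatorname{tr}Q=5$. The matrix $M$ is $\sqrt5$ times the rotation through the angle $\theta$ with $\cos\theta=2/\sqrt5$. In particular, $F$ has no eigenvector.

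The Kantorovich inequality gives
$$x^TQx\ge\frac{2\sqrt{\det Q}}{\operatorname{tr}Q}\|x\|\|Qx\|=\cos\theta\,\|x\|\|Qx\| .$$
So the angle between $Mx$ and $Qx$ is at most $2\theta$, and $\cos2\theta=3/5$. For a unit vector $y$,
$$\begin{aligned}y^TF'(x)y&=2x^TQx+2(y^TMx)(y^TQx)\\&\ge2x^TQx+(Mx)^TQx-\|Mx\|\|Qx\|\ \ge\ \tfrac{2}{\sqrt5}\|x\|\|Qx\| .\end{aligned}$$
Thus (23) holds, and so does Assumption 8.

The map has the form (22) with $p=3$, $\varepsilon=1/2$, $S$ the rotation through $\pi/2$, and $q=2x^TQx$. For $\bar x=(1/2,0)^T$,
$$q(e^{tB}\bar x)=e^{-t}\big(1+\tfrac12\sin2t+\tfrac12\sin^2t\big)=1-\tfrac56t^3+O(t^4).$$
For any $\bar x\in\Sigma$, the function $q(e^{tB}\bar x)-1$ is a nonzero solution of the fourth-order linear differential equation with characteristic roots $0,-1,-1\pm2i$. It cannot vanish to order $4$. Hence $m(F)=3$.

**Problem 14 (contact along an arc).** Let $n=2$ and $p>1$, and let $S$ be the rotation through $\pi/2$. In polar coordinates $(r,\theta)$, put $q=r^2e^{2\varepsilon\Theta(\theta)}$, where $\Theta$ is smooth, $2\pi$-periodic, and equal to $\theta$ near $0$.

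For small $\varepsilon$, the map (22) satisfies Assumption 8. With $\bar x=(1,0)^T$, we have $e^{tB}\bar x=e^{-\varepsilon t}(\cos t,\sin t)^T$. Thus $q(e^{tB}\bar x)=1$ near $t=0$, and an arc of an integral curve lies in $\Sigma$.

**Problem 15 (polynomials in dimension $n$).** Let $n\ge2$, let $p\ge3$ be odd, and put $m_n=\lfloor n^2/2\rfloor+1$. Choose a skew-symmetric $S$ with eigenvalues $\pm i5^j$ for $1\le j\le\lfloor n/2\rfloor$, together with $0$ if $n$ is odd. Let $\bar x$ be a unit vector with a nonzero component in every eigenspace.

Base-five expansions with digits $-2,\dots,2$ are unique. Counting them shows that the sums of two eigenvalues, with repetition allowed, take exactly $m_n$ values. As $q$ ranges over the quadratic forms, $q(e^{tS}\bar x)$ ranges over all real solutions of the linear differential equation with these $m_n$ characteristic roots. Therefore the linear map
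$$J_\varepsilon(q)=\Big(\frac{d^j}{dt^j}\,q(e^{tB}\bar x)\Big|_{t=0}\Big)_{0\le j<m_n}$$
is onto $\mathbb R^{m_n}$ at $\varepsilon=0$. Also $J_0(\|\cdot\|^2)=(1,0,\dots,0)$.

By continuity, for small $\varepsilon$ there are quadratic forms $q_\varepsilon$ with $J_\varepsilon(q_\varepsilon)=(1,0,\dots,0)$ and $q_\varepsilon\to\|\cdot\|^2$ as $\varepsilon\to0$. By Proposition 12, for small $\varepsilon>0$ the map (22) is then a homogeneous polynomial of degree $p$ that satisfies Assumption 8 and has $m(F)\ge m_n$.

None of these three problems depends on the parameters of the algorithm.

**Corollary 16.** *The following statements hold for Algorithm 1 with any $s,\sigma>0$ and $\rho\in(0,1)$.*

(1) *For every weight of order $a$ with $\kappa>0$, Problem 14 has $K_F(R)\asymp R^\kappa$. Thus (8) is sharp for all $p\ge1$ and $a\in[0,1]$.*

(2) *With the capped weight, the cubic (24) satisfies $R^{4/3}\lesssim K_F(R)\le R^{4/3+o(1)}$. With any weight of order $1$, it satisfies $K_F(R)\lesssim R$.*

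(3) *With the capped weight, Problem 15 satisfies $K_F(R)\gtrsim R^{(p-1)(1-1/m_n)}$.*

*Proof.* Apply Theorems 5, 10, and 11 and Remark 6. The capped weight has $\kappa=p-1$, and weights of order $1$ have $\kappa=-1$. □

Finally, the logarithmic bound of Theorem 7 cannot be reached by changing the weight alone.

**Corollary 17.** *Let $F_1(x)=x$, and let $F_3$ be the cubic (24). For every weight in the sense of Definition 1, Algorithm 1 satisfies*
$$K_{F_1}(R^3)\,K_{F_3}(R)^{3/2}\gtrsim R^2 .$$
*In particular, no weight gives $K_F(R)=R^{o(1)}$ on both maps.*

*Proof.* By (12) and Remark 6, $K_{F_1}(R^3)\gtrsim\phi(R^3)$. By Theorem 10, $K_{F_3}(R)\gtrsim(R^2/\phi(R^3))^{2/3}$. □

## 6. Conclusions

Under Assumption 2, the worst-case numbers of iterations needed to pass from distance $R$ to distance $1$ are as follows.

| Line search | $p=1$ | $p>1$ |
|---|---|---|
| Weight $t$ or $\lambda+(1-\lambda)t$, with $0<\lambda<1$ | $\Theta(R)$ | $\Theta(R)$ |
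| Capped, clipped, or constant weight | $\Theta(\log R)$ | $\Theta(R^{p-1})$ |
| Capped weight with alternating first trial step | $O(\log R)$ | $O(\log R)$ |

The first column accounts for the gains reported in [1] on its strongly monotone Lipschitz test problems. The second shows that the worst-case advantage of the cap ends at quadratic growth. For smooth homogeneous maps without eigenvectors, a single contact order determines the exponent. Alternating the first trial step removes the polynomial loss, with the same acceptance test and no knowledge of $p$.

The lower bounds for the capped rule use specially chosen starting points, and we make no claim about random ones. The cubic test problem of [1] motivated the question but does not satisfy Assumption 2. For homogeneous maps with eigenvectors, Theorems 5 and 10 still apply, but we have not determined the exact exponent.
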